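# Attaining the optimal regret up to a vanishing error in the linear quadratic regulator with unknown dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret of the linear quadratic regulator with unknown dynamics is known to grow at the rate $\sqrt T$. A rate, or even an exact leading coefficient, still lets an algorithm lose an unbounded amount against the best learning controller. We determine the optimal expected regret up to an additive error that tends to zero: it is $2d\sqrt{\kappa T}$, where $d$ is the number of inputs and $\kappa$ comes from the Riccati equation, plus an explicit constant term. Under a smooth prior, the *total* cost of a concrete algorithm exceeds that of the optimal dual controller by $o(1)$. In the minimax problem on a generic ball, the constant term is the top of the Dirichlet spectrum of a degenerate Schrödinger operator. The proof rests on (1) an exact completion of squares involving the likelihood and (2) the solution of a quadratic hedging problem, which accounts for the information a controller gains by revising its own feedback.

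## 1 Introduction

A learning controller chooses each input both for its effect on the system and for what it reveals. Feldbaum (1960) named this dual control and showed that dynamic programming solves it in principle. That solution is out of computational reach even for the linear quadratic regulator (LQR), so reinforcement learning theory usually judges algorithms by the growth rate of their regret. Wang and Janson (2022) removed the last logarithmic factor from this rate and proposed the constants as the next target. This paper expands the optimal regret until the remainder tends to zero.

### 1.1 Problem statement

The state $x_t\in\mathbb R^n$ and input $u_t\in\mathbb R^d$ satisfy
$$x_{t+1}=Ax_t+Bu_t+\varepsilon_t,\qquad \varepsilon_t\overset{iid}{\sim}\mathcal N(0,I_n),\tag{1}$$
with $x_0$ fixed and $\Theta=[A,B]$ unknown. A known noise variance $\sigma^2$ reduces to this case and multiplies all regrets by $\sigma^2$. An algorithm $U$ chooses $u_t$ from the history, a random seed and the horizon $T$. For known $Q,R\succ0$, its cost is
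$$\mathcal J(U,T)=\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+x_T^\top Px_T,$$
where $P\succ0$ solves the Riccati equation
$$P=Q+K^\top RK+L^\top PL,\quad H=R+B^\top PB,\quad K=-H^{-1}B^\top PA,\quad L=A+BK.$$
The terminal cost, used also by Ziemann and Sandberg (2022), makes the oracle $U^*:u_t=Kx_t$ exactly optimal. Appendix C removes it. The standard Bellman identity gives the expected regret as
$$\mathcal R_T(U,\Theta):=\mathbb E_\Theta[\mathcal J(U,T)-\mathcal J(U^*,T)]=\mathbb E_\Theta\rho,\qquad \rho=\sum_{t<T}\Delta_t^\top H\Delta_t,\quad \Delta_t=u_t-Kx_t.$$

Let $\Sigma$ solve $\Sigma=L\Sigma L^\top+I$, put $\kappa=\operatorname{tr}(PL\Sigma L^\top P)$, and define the *excess regret*
$$\mathrm{Ex}_T(U,\Theta)=\mathcal R_T(U,\Theta)-2d\sqrt{\kappa(\Theta)T}.$$
We show that the optimal excess regret converges, compute its limit, and give an algorithm that attains it.

### 1.2 Related works

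Regret $\sqrt T\,\mathrm{polylog}(T)$ goes back to Abbasi-Yadkori and Szepesvári (2011). Simchowitz and Foster (2020) identified the dimension dependence $d\sqrt{nT}$ up to logarithms, and Jedra and Proutiere (2022) bounded the expected regret. Wang and Janson (2021) found the exact first-order asymptotics of one algorithm, and Wang and Janson (2022) proved the rate $O_p(\sqrt T)$. Ziemann and Sandberg (2022) gave instance-dependent lower bounds through the van Trees inequality. Liu (2026) classified the local minimax rates of structured models up to constant factors.

The closest work on optimal constants treats simpler models. Colin, Hjalmarsson and Bombois (2022) showed, in an approximate model of regret, that exploration should come first. Gradina (2026) obtained the sharp leading constant in a scalar model without a state, where only injected probes are informative, and solved its affine Gaussian Bayes problem exactly. Our leading term reflects the same trade-off. Our subject is the next term, to which feedback revisions contribute information as well as cost.

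Several tools come from other fields. Dirichlet eigenvalues entered second-order minimax estimation with Levit (1980) and Bickel (1981). Woodroofe (1989) used Stein's identity under a smooth prior to study sequential designs. Our probing schedule is a form of three-stage sampling (Hall, 1981). The dual martingale of Appendix A.2 is adapted from mean-variance hedging (Duffie and Richardson, 1991; Schweizer, 1992).

### 1.3 Algorithm and assumptions

**Assumption 1.** For a known matrix $K_0$, the system lies in the open set
$$\mathcal S=\{\Theta:\ A\ne0,\ A+BK_0\text{ has spectral radius below }1\}.$$

The Riccati quantities are smooth on $\mathcal S$. Since $A=(I+BR^{-1}B^\top P)L$, the condition $A\neq0$ says exactly that $\kappa>0$. Set
$$\Xi=PL/\sqrt\kappa,\qquad V=\sqrt\kappa\,H^{-1},\qquad N=[-K,I_d],$$
so that $\operatorname{tr}(\Xi\Sigma\Xi^\top)=1$. Let $\hat\Theta_t$ be the least-squares estimate from the first $t$ transitions, and let
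$$S_t=\sum_{r<t}x_rx_r^\top,\qquad \bar K_t=\Big(\sum_{r<t}u_rx_r^\top\Big)S_t^{-1},\qquad \Lambda_t=\sum_{r<t}(u_r-\bar K_tx_r)(u_r-\bar K_tx_r)^\top .$$
Thus $\bar K_t$ is the average gain played so far, and $\Lambda_t$ measures the exploration around it.

The algorithm works in epochs $[t_{k-1},t_k)$ of length $n_k$. A subscript $k$ on a statistic refers to time $t_k$. The matrix functions $f$ and $b$ are given in (7) and (10).

> **Algorithm 1 (Steered certainty equivalent control).**
>
> *Require:* $T$, $K_0$, a smooth weight $\phi>0$ on $\mathcal S$ (for example $\phi\equiv1$), and $\gamma\in\{\frac12,\frac13,\dots\}$. Put $J=\gamma^{-2}$.
>
> 1. Let $t_{-1}=0$, $t_0=\lceil T^{2/5}\rceil$ and $t_1=\lceil T^{3/5}\rceil$. Then double, shortening the last step, until $t_m=\lceil T/(1+J\gamma)\rceil$. For $1\le j\le J$ let $t_{m+j}=\lceil T/(1+(J-j)\gamma)\rceil$.
> 2. In epoch $k$ play $u_t=K_kx_t+V_k^{1/2}\eta_t$, with $\eta_t\overset{iid}{\sim}\mathcal N(0,I_d)$. Here $V_0=I$, $V_k=0$ for $k\ge3$, and
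> $$n_1V_1=(\sqrt T-T^{9/20})V(\hat\Theta_0),\qquad n_2V_2=\sqrt T\,V(\hat\Theta_1)-\Lambda_1 .$$
> 3. For $1\le k\le m$ use $K_k=K(\hat\Theta_{k-1})$.
> 4. For $k>m$, with $K,b,f$ evaluated at $\hat\Theta_{k-1}$, use
> $$K_k=\bar K_{k-1}+\frac{T}{t_{k-1}}\Big[K-\bar K_{k-1}+\frac{b+(2-T/t_{k-1})f}{\sqrt T}\Big].$$
> 5. If a required quantity is undefined, or the norm of $K_k$, $V_k$ or $x_t$ exceeds $T$, play $u_t=K_0x_t$ from then on.

For fixed $\gamma$ it makes $O(\log T)$ updates, each of which solves Riccati and Lyapunov equations.

### 1.4 Notation

We write $h=T^{-1/4}$ and $\operatorname{lyap}(L,X)=\sum_{j\ge0}L^jX(L^\top)^j$. The Frobenius norm and inner product are $|X|$ and $X\cdot X'$. For $d\times n$ matrices we also use $\langle X,X'\rangle=\operatorname{tr}(X^\top HX'\Sigma)$ and its norm $\|X\|$. The norm $\|X\|_{\bar S}$ has a matrix $\bar S$ in place of $\Sigma$.

Derivatives are in $\Theta$ unless stated otherwise. Thus $dK[E]$ is a directional derivative, and $\operatorname{div}^2\mathcal A=\sum_{ij}\partial_i\partial_j\mathcal A_{ij}$. Constants $c,C$ and those hidden in $\lesssim$ do not depend on $T$ and are uniform over the compact set of systems in use. A *prior* is a probability density $\pi\in C_c^\infty(\mathcal S)$.

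### 1.5 Outline

Section 2 defines the constant term and proves that no algorithm improves on it. Section 3 shows that Algorithm 1 attains it. The appendices contain complete proofs of all lemmas not proved in the main text.

## 2 Bounding the regret from below up to $o(1)$

Let $z_t=(x_t^\top,u_t^\top)^\top$, and define
$$G_t=\sum_{r<t}z_rz_r^\top,\qquad M_t=\sum_{r<t}\varepsilon_rz_r^\top,\qquad X_t=\sum_{r<t}\varepsilon_rx_r^\top,$$
$$\bar S_t=S_t/t,\qquad D_t=\bar K_t-K,\qquad \bar N_t=[-\bar K_t,I],\qquad Z_t=M_t\bar N_t^\top .$$
We omit the subscript when $t=T$. Orthogonality of least-squares residuals and block inversion of $G_t$ give
$$\rho=\operatorname{tr}(H\Lambda)+T\|D\|_{\bar S}^2,\qquad \hat\Theta_t-\Theta=Z_t\Lambda_t^{-1}\bar N_t+[X_tS_t^{-1},0].\tag{2}$$
Summing the outer square of (1) gives
$$\begin{aligned}S_t&=(L+BD_t)S_t(L+BD_t)^\top+tI+\Upsilon_t,\\ \Upsilon_t&=B\Lambda_tB^\top+\Theta M_t^\top+M_t\Theta^\top+\sum_{r<t}(\varepsilon_r\varepsilon_r^\top-I)+x_0x_0^\top-x_tx_t^\top.\end{aligned}\tag{3}$$
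Write $E_K=E\,[I,K^\top]^\top$. Differentiating the Riccati equation and $RK+B^\top PL=0$ gives, for $F\in\mathbb R^{n\times d}$,
$$dP[E]=\operatorname{lyap}(L^\top,L^\top PE_K+E_K^\top PL),\qquad dP[FN]=0,\qquad dK[FN]=-VF^\top\Xi.\tag{4}$$

Now regard $(\bar K,\bar S)$ as free variables. Let $\overline{\operatorname{div}}$ and $\bar d$ differentiate in $\Theta$ with these variables frozen. Let $[\,\cdot\,]_0$ denote subsequent evaluation at $(\bar K,\bar S)=(K,\Sigma)$. Define
$$\bar\Xi=\frac{PL}{\sqrt{\operatorname{tr}(PL\bar SL^\top P)}},\quad \mathcal W=\bar\Xi\bar SD^\top H\bar N,\quad \Phi=\overline{\operatorname{div}}\,\mathcal W,\quad \bar{\mathcal A}E=\bar\Xi\bar S\bar\Xi^\top E\,\bar N^\top H\bar N,\tag{5}$$
and $\mathcal A=[\bar{\mathcal A}]_0$. By (4), $[\Phi]_0$ is the trace of the map $F\mapsto\Xi\Sigma\Xi^\top FVH$, which is $d\sqrt\kappa$.

Let $\mathsf p\propto\exp(-\frac12\sum_t|x_{t+1}-\Theta z_t|^2)$ be the likelihood of the data, meaning the seed and the trajectory. Put
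$$Y=\sqrt TD+Z^\top\bar\Xi,\qquad \tilde Z=(M+\nabla\log\pi)\bar N^\top,\qquad \tilde Y=\sqrt TD+\tilde Z^\top\bar\Xi .$$

**Lemma 1 (Completion of squares).** *Wherever $S\succ0$ and the smooth function $\pi$ is positive,*
$$\rho=\|\tilde Y\|_{\bar S}^2-\frac{2\sqrt T\,\mathcal W\cdot\nabla(\pi\mathsf p)+\bar{\mathcal A}\cdot\nabla^2(\pi\mathsf p)}{\pi\mathsf p}+\bar{\mathcal A}\cdot\nabla^2\log\pi.\tag{6}$$

*Proof.* Let $g=\nabla\log(\pi\mathsf p)=M+\nabla\log\pi$. Expanding the square gives
$$T\|D\|^2_{\bar S}=\|\tilde Y\|^2_{\bar S}-2\sqrt T\,\mathcal W\cdot g-g\cdot\bar{\mathcal A}g .$$
Also $g\otimes g=\nabla^2(\pi\mathsf p)/(\pi\mathsf p)-\nabla^2\log\mathsf p-\nabla^2\log\pi$, and
$$-\bar{\mathcal A}\cdot\nabla^2\log\mathsf p=\operatorname{tr}(\bar\Xi\bar S\bar\Xi^\top)\operatorname{tr}(H\bar NG\bar N^\top)=\operatorname{tr}(H\Lambda).$$
Substitute these into (2). ∎

We can now write down the constant term. Let $\zeta_0\in\mathbb R^{n\times d}$ and $\chi_0\in\mathbb R^{n\times n}$ be independent, with independent rows of laws $\mathcal N(0,V)$ and $\mathcal N(0,\Sigma)$. Define
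$$\begin{gathered}\mathsf F(W)=dK\big[[W\Sigma^{-1},0]\big],\qquad f=\mathbb E[\mathsf F(\chi_0)\Sigma\Xi^\top\chi_0]\,\Sigma^{-1},\\ \mathsf F^\perp(W)=\mathsf F(W)-fW^\top\Xi,\qquad \nu=\mathbb E\|\mathsf F^\perp(\chi_0)\|^2,\\ \mathsf Q(\zeta)=-\tfrac12d^2K[\zeta V^{-1}N,\zeta V^{-1}N]-\zeta^\top\big[\bar d\,\bar\Xi[\zeta V^{-1}N]\big]_0 .\end{gathered}\tag{7}$$
The map $\mathsf F$ describes how a revised estimate of the closed loop moves the target gain. Its part $\mathsf F^\perp$ is what no input can offset.

Let $\Phi^\circ(D)$ be $\Phi$ evaluated at $\bar K=K+D$ and $\bar S=\operatorname{lyap}(L+BD,I)$. Define the matrix $\ell$ and the quadratic form $\Phi_2$ by
$$\Phi^\circ(D)=d\sqrt\kappa+\langle\ell,D\rangle+\Phi_2(D)+O(|D|^3),$$
and let $\Phi_S=[\partial\Phi/\partial\bar S]_0$. Set
$$q_0=\Big[2\,\overline{\operatorname{div}}(\bar\Xi\Sigma\ell^\top H\bar N)-\overline{\operatorname{div}}{}^2\bar{\mathcal A}\Big]_0+\operatorname{div}^2\mathcal A+2\Phi_S\cdot\operatorname{lyap}(L,BVB^\top)+2\mathbb E\Phi_2(\zeta_0^\top\Xi),\tag{8}$$
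$$q=q_0-\|\ell\|^2+\mathbb E\|\mathsf Q(\zeta_0)-\mathbb E\mathsf Q(\zeta_0)\|^2+\mathbb E\|\mathsf F(\chi_0)\|^2+\nu,\tag{9}$$
$$b=-\ell-\mathbb E\mathsf Q(\zeta_0)-2N(\nabla\log\phi)^\top\Xi.\tag{10}$$
These are smooth functions on $\mathcal S$, made of derivatives of the Riccati solution and Gaussian moments of order at most four. Finally let
$$\mathcal I(\pi)=\int_{\pi>0}\frac{\nabla\pi\cdot\mathcal A\nabla\pi}{\pi}.$$
This is finite because every prior satisfies $|\nabla\pi|^2\lesssim\pi$.

Fix a prior, and let $\mathbb P$ and $\mathbb E$ include the draw $\Theta\sim\pi$. Call a sequence of algorithms *competitive* if $\int\mathrm{Ex}_T\,\pi$ is bounded above. Put $\zeta=hZ$ and $\chi=h^2X$. For a large constant $C_1$, define the data-measurable event
$$\mathcal G=\{\tfrac12I\preceq\bar S\preceq C_1I,\ |\bar K|\le C_1,\ \operatorname{tr}\Lambda\le C_1\sqrt T\}.$$
The next three lemmas apply to every competitive sequence. They are proved in Appendix A.

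**Lemma 2 (Structure of competitive algorithms).**

(a) *We have $\mathbb P(\mathcal G^c)+\mathbb P(\rho>T^{0.51})\lesssim h^2$ and $\mathbb E[\rho-2d\sqrt{\kappa T};\mathcal G^c]\ge-o(1)$. Moreover,*
$$\mathbb E\big[|Y|^2+|\zeta|^2\min(|\zeta|,1/h)^2;\mathcal G\big]\lesssim1 .$$

(b) *In probability, $(\hat\Theta,\bar K,\bar S,h^2\Lambda)-(\Theta,K,\Sigma,V)\to0$. Given the data, the law of $(\zeta,\chi)$ is within $o_p(1)$ in total variation of that of independent matrices with independent rows $\mathcal N(0,h^2\Lambda)$ and $\mathcal N(0,\bar S)$.*

(c) *We have $Y=y+\mathsf M(\zeta)+\mathsf F(\chi)+\mathsf Q(\zeta)+o_p(1)$, where the matrix $y$ and the linear map $\mathsf M$ are tight and data-measurable:*
$$y=\sqrt T\big(\bar K-K(\hat\Theta)\big),\qquad \mathsf M(F)=h^{-1}\big(dK[F(h^2\Lambda)^{-1}\bar N]+F^\top\bar\Xi\big)\big|_{\Theta=\hat\Theta}.$$

One would like to choose $y$ freely, but moving the average gain produces information, which moves $K(\hat\Theta)$ in turn. The next lemma measures the resulting loss.

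**Lemma 3 (Unavoidable tracking error).** *In probability, $h|x_T|\to0$. Every subsequential limit in law of $(\Theta,Y,\zeta)$ satisfies*
$$\mathbb E\big\|Y-\mathbb E[Y\mid\Theta,\zeta]\big\|^2\ \ge\ \int\big(\mathbb E\|\mathsf F(\chi_0)\|^2+\nu\big)\pi .$$

*Proof (sketch).* After $B$ is revealed, a linearization of $Y$ evolves like a portfolio whose positions are the deviations $u_t-\bar K_tx_t$. We construct a martingale whose correlation with this portfolio does not depend on the positions, and apply Cauchy–Schwarz. ∎

**Lemma 4 (Bayes expansion).**
$$\int\mathrm{Ex}_T\,\pi=\int q_0\pi-\mathcal I(\pi)+\mathbb E\big[\|\tilde Y\|_{\bar S}^2+2\langle\ell,\tilde Y\rangle;\mathcal G\big]+\mathbb E\big[\rho-2d\sqrt{\kappa T};\mathcal G^c\big]+o(1).$$

These lemmas give the lower bound.

**Theorem 1.** *For every prior $\pi$,*
$$\liminf_{T\to\infty}\ \inf_U\int\mathrm{Ex}_T(U,\Theta)\,\pi(\Theta)\,d\Theta\ \ge\ \int q\pi-\mathcal I(\pi).$$

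*Proof.* It suffices to treat a competitive sequence, along a subsequence where $(\Theta,Y,y,\mathsf M,\zeta,\chi)$ converges in law. By Lemmas 2(a) and 4 and Fatou's lemma, the lower limit is at least
$$\int(q_0-\|\ell\|^2)\pi-\mathcal I(\pi)+\mathbb E\|Y+\ell+N(\nabla\log\pi)^\top\Xi\|^2,$$
with the expectation taken in the limit law.

Split this expectation into the conditional variance given $(\Theta,\zeta)$ and the squared conditional mean. Lemma 3 bounds the first part. By Lemma 2(b) and (c), $(\zeta,\chi)$ has the law of $(\zeta_0,\chi_0)$ given $(\Theta,y,\mathsf M)$. The conditional mean is therefore $\mathsf Q(\zeta)$ plus an affine function of $\zeta$. The centered quadratic $\mathsf Q(\zeta_0)-\mathbb E\mathsf Q(\zeta_0)$ is orthogonal to all affine functions, so the second part is at least $\int\mathbb E\|\mathsf Q(\zeta_0)-\mathbb E\mathsf Q(\zeta_0)\|^2\pi$. Now compare with (9). ∎

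## 3 Matching the lower bound up to $o(1)$

For bounded open $\mathcal D$ with closure in $\mathcal S$, define
$$\mathcal L\phi=4\operatorname{div}(\mathcal A\nabla\phi)+q\phi,\qquad \lambda(\mathcal D)=\sup\Big\{\int g\,\mathcal Lg:\ g\in C_c^\infty(\mathcal D),\ \int g^2=1\Big\}.$$
The following is the main result of the paper.

**Theorem 2.**

(a) *(Every system.) Fix a smooth weight $\phi>0$. If $\gamma=\gamma_T\to0$ slowly enough, then Algorithm 1 satisfies, uniformly on compact subsets of $\mathcal S$,*
$$\mathcal R_T(U,\Theta)=2d\sqrt{\kappa(\Theta)T}+\frac{\mathcal L\phi}{\phi}(\Theta)+o(1).$$
*For $\phi\equiv1$ the constant term is $q(\Theta)$. For fixed $\gamma$, the error is at most $C\gamma+o(1)$, with $C$ independent of $\gamma$.*

(b) *(Dual control.) For every prior $\pi$,*
$$\inf_U\int\mathcal R_T(U,\Theta)\,\pi\,d\Theta=2d\sqrt T\int\sqrt\kappa\,\pi+\int q\pi-\mathcal I(\pi)+o(1).$$
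*Algorithm 1 with $\phi=\sqrt{\pi+\delta_T}$ attains the infimum up to $o(1)$, for suitable sequences $\delta_T,\gamma_T\to0$.*

(c) *(Minimax.) Let $\mathcal D,\mathcal D'$ be bounded open sets with $\overline{\mathcal D}\subset\mathcal D'$ and $\overline{\mathcal D'}\subset\mathcal S\cap\{\det A\ne0\}$. Then the lower and upper limits of $\inf_U\sup_{\mathcal D}\mathrm{Ex}_T$ lie in $[\lambda(\mathcal D),\lambda(\mathcal D')]$. For balls $\mathcal D$ with a given center and closure in this region, all but countably many radii therefore satisfy*
$$\lim_{T\to\infty}\ \inf_U\ \sup_{\Theta\in\mathcal D}\Big\{\mathcal R_T(U,\Theta)-2d\sqrt{\kappa(\Theta)T}\Big\}=\lambda(\mathcal D).$$

The realized regret is $\rho$ plus a martingale of variance $O(T)$, so part (a) includes the rate $O_p(\sqrt T)$ for Algorithm 1.

Lemma 4 only describes averages over $\Theta$. To reach individual systems, we differentiate the trajectory in $\Theta$ with the noise held fixed. Work on a small ball in $\mathcal S$, with $\gamma$ fixed. Write $F=\mathcal O(r)$ if $F$ and its pathwise derivatives up to order three have $L^p$ norms $\lesssim r$, for every $p$ and all large $T$. Put $y_k=\sqrt T(\bar K_k-K(\hat\Theta_k))$. The next four lemmas are proved in Appendix B.

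**Lemma 5 (Trajectory estimates).** *Algorithm 1 and its statistics have smooth modifications that agree with them outside an event of probability $O(e^{-c\log^{8/3}T})$. The modification changes the expected regret by $o(1)$. It satisfies $y_m=\mathcal O(\gamma^{-1/2})$, with constants independent of $\gamma$. With constants that may depend on $\gamma$, it satisfies $Y=\mathcal O(1)$ and, for $k\ge m$,*
$$y_k,\ hZ_k,\ h^2X_k,\ h^2\Upsilon_k=\mathcal O(1),\qquad \hat\Theta_k-\Theta,\ D_k,\ \bar S_k-\Sigma=\mathcal O(h),$$
$$\Lambda_k=\sqrt T\,V(\hat\Theta_k)+\mathcal O(T^{0.23}).$$

From here on we use the modification.

**Lemma 6 (Equicontinuity).** *Up to a uniform $o(1)$, the functions $\mathrm{Ex}_T$ are bounded in $C^1$.*

**Lemma 7 (Steering).** *Let $e=y-b$. Locally uniformly, with $C$ independent of $\gamma$,*
$$\big|\mathbb E_\Theta\|e\|^2-\nu\big|+|\mathbb E_\Theta e|+|\nabla\mathbb E_\Theta e|\le C\gamma+o(1).$$

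**Lemma 8 (Choice of weight).** *In the setting of Theorem 2(c), for every $\lambda'>\lambda(\mathcal D')$ there is a smooth $\phi>0$ on $\mathcal S$ with $\mathcal L\phi\le\lambda'\phi$ on $\overline{\mathcal D}$.*

*Proof of Theorem 2.* (a) Take a prior supported in the ball. The algorithm is competitive by Lemma 6, and $\mathcal G^c$ contributes $o(1)$ by Lemma 5.

We first show that $\mathsf M\to0$. Lemma 5 gives $\bar K=K(\hat\Theta)+o_p(h)$ and $h^2\Lambda=V(\hat\Theta)+o_p(h)$. By (2),
$$A+B\bar K=\hat A+\hat B\bar K-XS^{-1}=L(\hat\Theta)+O_p(h^2),$$
so (3) gives $\bar S=\Sigma(\hat\Theta)+O_p(h^2)$. By (4), the two terms inside the definition of $\mathsf M$ then cancel up to $o_p(h)$.

Put $\psi=2\log\phi$. Lemma 2(c) and (10) now give
$$\tilde Y+\ell=e+N(\nabla\log\pi-\nabla\psi)^\top\Xi+\mathsf F(\chi)+\mathsf Q(\zeta)-\mathbb E\mathsf Q(\zeta_0)+o_p(1).$$
The squares are uniformly integrable by Lemma 5. Lemmas 2(b) and 4, followed by an integration by parts, yield
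$$\begin{aligned}\int\mathrm{Ex}_T\,\pi&=\int(q-\nu)\pi-\mathcal I(\pi)+\mathbb E\|e+N(\nabla\log\pi-\nabla\psi)^\top\Xi\|^2+o(1)\\&=\int\big[q+\nabla\psi\cdot\mathcal A\nabla\psi+2\operatorname{div}(\mathcal A\nabla\psi)+r_T\big]\pi+o(1).\end{aligned}$$
Here $r_T=\mathbb E_\Theta\|e\|^2-\nu-2\operatorname{div}w_T-2w_T\cdot\nabla\psi$, with $w_T=\Xi\Sigma(\mathbb E_\Theta e)^\top HN$. The first three terms in the bracket sum to $\mathcal L\phi/\phi$.

Up to $o(1)$, the functions $\mathrm{Ex}_T-\mathcal L\phi/\phi-r_T$ are bounded in $C^1$, and their integrals against every prior on the ball tend to zero. By Arzelà–Ascoli they tend to zero locally uniformly. Lemma 7 gives $|r_T|\le C\gamma+o(1)$. Finite covers, and a diagonal argument over an exhaustion of $\mathcal S$ by compact sets, complete the proof.

(b) For $\psi=\log(\pi+\delta)$, dominated convergence gives, as $\delta\to0$,
$$\int\pi\,\frac{\mathcal L\phi}{\phi}=\int\big(q\pi+\pi\nabla\psi\cdot\mathcal A\nabla\psi-2\nabla\pi\cdot\mathcal A\nabla\psi\big)\ \to\ \int q\pi-\mathcal I(\pi).$$
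Combine this with (a), a diagonal argument and Theorem 1.

(c) For $\pi=g^2$ we have $\int q\pi-\mathcal I(\pi)=\int g\mathcal Lg$, so Theorem 1 gives the lower bound. Part (a) and Lemma 8 give the upper bound. For balls, $\lambda$ is monotone in the radius and so has at most countably many discontinuities. ∎

## 4 Discussion

For the LQR with a smooth prior and a long known horizon, solving the dual control dynamic program saves a vanishing amount of total cost over Algorithm 1. The expansion has no $T^{1/4}$ or $\log T$ term.

This precision has costs. Unlike the algorithm of Wang and Janson (2022), ours uses the horizon and the noise variance, and it excludes $A=0$, where the optimal input is zero. The minimax upper bound also requires $A$ to be invertible. We give no rate for the $o(1)$ term, and finding one would show at which horizons the steering step matters in practice.

## A Proofs from Section 2

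The Gaussian logarithmic Sobolev inequality (Gross, 1975) and Pinsker's inequality give the following. If $\mu$ has density proportional to $g$ with respect to a Gaussian law $\mu_0$ of covariance $\mathsf C$, then
$$\mathrm{TV}(\mu,\mu_0)^2\le\tfrac14\lambda_{\max}(\mathsf C)\,\mathbb E_\mu|\nabla\log g|^2.\tag{11}$$

### A.1 Proof of Lemma 2

**Preliminary bounds.** From $x_{t+1}=Lx_t+B\Delta_t+\varepsilon_t$ we get
$$|x_t|\lesssim1+\sum_{r<t}e^{-c(t-r)}(|\Delta_r|+|\varepsilon_r|),\qquad \operatorname{tr}G\lesssim T+\rho+\sum_{t<T}|\varepsilon_t|^2.\tag{12}$$
Squaring (1) gives
$$S_{t+1}\succeq\sum_{r<t}\varepsilon_r\varepsilon_r^\top+\Theta M_t^\top+M_t\Theta^\top.\tag{13}$$
A competitive sequence has $\mathbb E\rho\lesssim\sqrt T$. Hence $\mathbb E|M|^2=n\,\mathbb E\operatorname{tr}G\lesssim T$, $\mathbb E|\Upsilon|\lesssim\sqrt T$ and $\mathbb E[|D|^2;\mathcal G]\lesssim h^2$.

By Chebyshev's inequality and (13), $\bar S\succeq I/2$ and $\sum|\varepsilon_t|^2\le2nT$ outside an event of probability $O(1/T)$. When these hold and $\mathcal G$ fails, (2) and (12) force $\rho\ge4d\sqrt{\kappa T}$, provided $C_1$ is large. Thus
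$$\mathbb E[\rho-2d\sqrt{\kappa T};\mathcal G^c]\ge c\sqrt T\,\mathbb P(\mathcal G^c)-O(h^2).\tag{14}$$

When $\bar S_t$ and $D_t$ are bounded, (3) gives
$$|\bar S_t-\Sigma|\lesssim|D_t|+|\Upsilon_t|/t.\tag{15}$$
For small $D$ it also gives $\bar S=\operatorname{lyap}(L+BD,I+\Upsilon/T)$. So on $\mathcal G$, with $\upsilon=|\Upsilon|/T$,
$$\Phi=d\sqrt\kappa+\langle\ell,D\rangle+\Phi_2(D)+\Phi_S\cdot\operatorname{lyap}(L,\Upsilon/T)+O\big((|D|^2+\upsilon)\min(1,|D|+\upsilon)\big).\tag{16}$$
This follows from Taylor's theorem when $|D|+\upsilon$ is small, and from boundedness of $\Phi$ and $D$ otherwise.

**Part (a).** Multiply (6) by $\pi\mathsf p$ and integrate by parts in $\Theta$ with the data fixed. The derivatives of $\pi$ vanish almost everywhere on $\{\pi=0\}$, so
$$\mathbb E[\rho;\mathcal G]=\mathbb E\big[\|\tilde Y\|_{\bar S}^2+2\sqrt T\Phi-\overline{\operatorname{div}}{}^2\bar{\mathcal A}+\bar{\mathcal A}\cdot\nabla^2\log\pi;\mathcal G\big].\tag{17}$$
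The last two terms have bounded expectation. The same integration by parts, applied to $\sqrt TD=\tilde Y-\tilde Z^\top\bar\Xi$, gives
$$\sqrt T\,\mathbb E[\langle\ell,D\rangle;\mathcal G]=\mathbb E\big[\langle\ell,\tilde Y\rangle+\overline{\operatorname{div}}(\bar\Xi\Sigma\ell^\top H\bar N);\mathcal G\big].\tag{18}$$
Let $a=\mathbb E[|\tilde Y|^2;\mathcal G]$, which is finite by (17). Combining (14) and (16)–(18),
$$ca-C\sqrt a+c\sqrt T\,\mathbb P(\mathcal G^c)\le\int\mathrm{Ex}_T\,\pi+C\lesssim1 .$$
This bounds $\mathbb P(\mathcal G^c)$ and $a$, and hence $\mathbb E[|Y|^2;\mathcal G]$.

Let $\partial_{ij}$ differentiate in the direction $e_ie_j^\top\bar N$ with the data fixed. Stein's identity reads
$$\mathbb E[F\tilde Z_{ij}\mid\text{data}]=-\mathbb E[\partial_{ij}F\mid\text{data}],\qquad\text{where}\quad\partial_{ij}Z=-e_ie_j^\top\Lambda .\tag{19}$$
Apply it to $F=gZ_{ij}$ with $g=\min(|\zeta|,r)^{p-2}$ and $p\ge2$, and sum over $i,j$. On $\mathcal G$ we have $|\tilde Z-Z|\lesssim|\nabla\log\pi|$ and $|\Lambda|\lesssim h^{-2}$, so
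$$\mathbb E[g|\zeta|^2;\mathcal G]\lesssim\mathbb E\big[g+hg|\zeta||\nabla\log\pi|;\mathcal G\big].$$
Young's inequality turns this into $\mathbb E[g|\zeta|^2;\mathcal G]\le C_p(1+h^2r^{p-2})$. The choice $p=4$, $r=1/h$ gives the stated moment bound. A large $p$ with $r=T^{0.004}$ gives $\mathbb P(|\zeta|>T^{0.004},\mathcal G)\lesssim h^2$. Since
$$\rho\lesssim\sqrt T+|Y|^2+|Z|^2\quad\text{on }\mathcal G,\tag{20}$$
the tail bound for $\rho$ follows.

**Part (b).** Convergence of $\bar K$ and $\bar S$ follows from the preliminary bounds. By (4), on $\mathcal G$,
$$\partial_{ij}Y=(\sqrt TV-\Lambda)e_je_i^\top\bar\Xi+O\big(\sqrt T(|D|+|\bar S-\Sigma|)+|Z|\big).$$
Apply (19) to the entries of $Y\bar S\bar\Xi^\top$ and use $\operatorname{tr}(\bar\Xi\bar S\bar\Xi^\top)=1$. This gives
$$\mathbb E[Y\bar S\bar\Xi^\top\tilde Z\mid\text{data}]=\Lambda-\sqrt T\,\mathbb E[V\mid\text{data}]+\text{error}.$$
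Both the left side and the error have $L^1$ norm $O(1/h)$ on $\mathcal G$. So $h^2\Lambda-\mathbb E[V\mid\text{data}]\to0$ in probability.

In particular $\Lambda\succeq c\sqrt TI$ with probability tending to one, and (2) gives $\hat\Theta-\Theta=O_p(h)$. Hence $\mathbb E[V\mid\text{data}]-V\to0$ as well.

The posterior is proportional to $\pi$ times the Gaussian law with mean $\hat\Theta$ and independent rows of covariance $G^{-1}$. Under that Gaussian law, $Z$ and $X$ are independent with row covariances $\Lambda$ and $S$. Now apply (11).

**Part (c).** In the definition of $Y$, expand $K(\Theta)$ to second order and $\bar\Xi$ to first order about $\hat\Theta$. Substitute (2), noting that $\hat\Theta-\Theta=h\zeta V^{-1}N+o_p(h)$. The linear terms are $\mathsf M(\zeta)+\mathsf F(\chi)+o_p(1)$, the quadratic terms are $\mathsf Q(\zeta)+o_p(1)$, and the remainders are $O_p(h)$.

It follows that $y+\mathsf M(\zeta)$ is tight. Given the data, $\zeta$ is asymptotically a nondegenerate Gaussian, so the coefficients $y$ and $\mathsf M$ are tight. ∎

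### A.2 Proof of Lemma 3

Fix $s_0\in(0,1)$, and put $s=\lceil s_0T\rceil$ and $\alpha=1-e^{1-1/s_0}$. Constants may depend on $s_0$.

**A G aussian reference law.** Let $\mathcal H_t$ be generated by $B$, the seed and $x_0,\dots,x_t$. Both $Z_t$ and
$$A_t:=A+X_tS_t^{-1}=\sum_{r<t}(x_{r+1}-Bu_r)x_r^\top S_t^{-1}$$
are $\mathcal H_t$-measurable. Let $\mathbb Q$ agree with $\mathbb P$ on $\mathcal H_s$. On $\{S_s\succeq sI/2\}$, let it draw $A$ from the Gaussian law with mean $A_s$ and row covariance $S_s^{-1}$, and then continue the same algorithm. Elsewhere let it equal $\mathbb P$. By (11), $\mathrm{TV}(\mathbb P,\mathbb Q)\lesssim h^2$.

Under either law, $\varepsilon_r$ denotes $x_{r+1}-\Theta z_r$. In this proof, unless an argument is shown, $K,H,\Sigma,\Xi,f,\mathsf F,\nu$ and the inner product are evaluated at $\Theta'=[A_s,B]$. The quantities $\rho,\Delta_t,D_t,Y$ keep their meaning. For $t\ge s$ put
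$$\delta_t=u_t-\bar K_tx_t,\quad \iota_t=x_{t+1}-A_tx_t-Bu_t,\quad l_t=x_t^\top S_{t+1}^{-1}x_t,\quad c_t=\sqrt T\,\Sigma S_{t+1}^{-1}x_t,$$
$$\mathcal Y_t=\sqrt T(\bar K_t-K)+Z_t^\top\Xi-\sqrt T\,dK\big[[A_t-A_s,0]\big].$$
By recursive least squares, the increments of $\bar K_t$, $A_t$ and $Z_t$ are $\delta_tx_t^\top S_{t+1}^{-1}$, $\iota_tx_t^\top S_{t+1}^{-1}$ and $(1-l_t)\iota_t\delta_t^\top$. Hence, exactly,
$$\mathcal Y_{t+1}-\mathcal Y_t=\delta_tc_t^\top\Sigma^{-1}+(1-l_t)\delta_t\iota_t^\top\Xi-\mathsf F(\iota_tc_t^\top).\tag{21}$$
Under $\mathbb Q$ on $\{S_s\succeq sI/2\}$, given $\mathcal H_t$, the matrix $A$ is Gaussian with mean $A_t$ and row covariance $S_t^{-1}$. Therefore $\iota_t\mid\mathcal H_t\sim\mathcal N(0,I/(1-l_t))$.

**Localization.** Let $\tau$ be the first $t\ge s$ at which $t=T$ or one of these conditions fails:

- $\Theta'$ lies in a fixed compact neighborhood of $\operatorname{supp}\pi$ in $\mathcal S$;
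- $|S_t-t\Sigma|+|x_t|^2\le T^{7/8}$;
- $|\mathcal Y_t|+|\delta_t|\le T^{0.3}$.

Put $\mathcal Y=\mathcal Y_\tau1_{\tau>s}$. By (21), every $L^p(\mathbb Q)$ norm of $\mathcal Y$ is $O(T^{0.3}\log T)$. For $t<\tau$ we have $l_t+|c_t|^2\lesssim T^{-1/8}$. Summation by parts gives, for $t\le\tau$,
$$\mathsf C_t:=\sum_{s\le r<t}\frac{c_rc_r^\top}{1-l_r}=\Sigma\sum_{s\le r<t}\frac T{r^2}+O(T^{-1/8}).\tag{22}$$

Let $\mathcal G'$ be the part of $\mathcal G\cap\{\pi(\Theta)>0,\ \rho\le T^{0.51}\}$ on which, at all times up to $T$,
$$|\varepsilon_t|\le\log T,\qquad |M_t|+\Big|\sum_{r<t}(\varepsilon_r\varepsilon_r^\top-I)\Big|\le\sqrt T\log T,\qquad \Big|\sum_{r<t}\varepsilon_r\Delta_r^\top\Big|\le T^{0.26}.$$
A martingale with conditionally Gaussian increments reaches level $a$ before its predictable variation exceeds $v$ with probability at most $e^{-a^2/2v}$. Together with chi-square tail bounds and Lemma 2(a), this gives $\mathbb P(\mathcal G'^c)\lesssim h^2$.

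On $\mathcal G'$, equations (2), (12), (13) and (15) give, for $s\le t\le T$,
$$|D_t|\lesssim T^{-0.245},\qquad |x_t|^2+|\Upsilon_t|\lesssim T^{0.51},\qquad |S_t-t\Sigma|\lesssim T^{0.755},$$
$$|A_t-A|\lesssim h^2\log T,\qquad |Z_t|+|\mathcal Y_t|\lesssim T^{0.26}.$$
Also $|\delta_t|\lesssim T^{0.26}$ for $t<T$. Thus $\tau=T$ on $\mathcal G'$.

On the same event, Taylor's theorem gives
$$Y-\mathcal Y=\sqrt T\,dK\big[[XS^{-1},0]\big]+Z^\top\big(\bar\Xi-\Xi(\Theta)\big)+o(1).$$
By (15) and $D=h^2Y-h\zeta^\top\bar\Xi$, the right side is $O(1+|\chi|+|Y|+|\zeta|^2)$. So $\mathbb E[|\mathcal Y|^2;\mathcal G']\lesssim1$. By (3), $\bar S-\Sigma(\Theta)$ is linear in $D$ up to $O_p(h^2)$. Hence there is a quadratic map $\mathsf Q_1$, continuous in $\Theta$, with
$$Y=\mathcal Y+\mathsf F(\chi)+\mathsf Q_1(\zeta)+o_p(1).\tag{23}$$

**Late exploration is small.** Use the total variation bound on $\mathcal G'$ and Hölder's inequality on its complement. They give $\mathbb E_{\mathbb Q}|\mathcal Y|^2\lesssim T^{1/4}$. By (21), for $t<\tau$,
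$$\mathbb E_{\mathbb Q}[\|\mathcal Y_{t+1}\|^2\mid\mathcal H_t]\ge(1-C|c_t|^2)\|\mathcal Y_t\|^2+\tfrac14\delta_t^\top H\delta_t-C|c_t|^2 .$$
Multiply by $\prod_{s\le r\le t}(1-C|c_r|^2)^{-1}$, which is bounded by (22), and sum. The result is $\mathbb E_{\mathbb Q}\sum_{s\le t<\tau}|\delta_t|^2\lesssim T^{1/4}$.

The process $Z_t$ stopped at $\tau$ has $\mathbb Q$-martingale increments, so $h(Z-Z_s)\to0$ in probability. Moreover $\Delta_t=\delta_t+D_tx_t$, so (12) gives $h|x_T|\to0$. This is the first claim.

**The dual martingale.** Let $w\sim\mathcal N(0,I_n)$. The map $v\mapsto\mathbb E[\mathsf F(wv^\top)\Sigma\Xi^\top w]$ is linear, and by (7) its matrix is $f$. Hence, for all vectors $a,a'\in\mathbb R^d$ and $v\in\mathbb R^n$,
$$\mathbb E\langle aw^\top\Xi,a'w^\top\Xi\rangle=a^\top Ha',\qquad \mathbb E\langle aw^\top\Xi,\mathsf F^\perp(wv^\top)\rangle=0.\tag{24}$$
The quadratic form $\nu[v]=\mathbb E\|\mathsf F^\perp(wv^\top)\|^2$ has mean $\nu$ when $v\sim\mathcal N(0,\Sigma)$. With $\beta_t=e^{1-T/t}$, define $\Psi_s=0$ and
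$$\Psi_{t+1}-\Psi_t=-1_{t<\tau}\big(\Psi_tc_t\iota_t^\top\Xi+\beta_t\mathsf F^\perp(\iota_tc_t^\top)\big).$$
This is a $\mathbb Q$-martingale. For each integer $p\ge1$, the conditional mean of $(1+|\Psi_t|^2)^p$ grows by a factor of at most $1+C_p|c_t|^2$ per step. So all its moments, and those of its maximum, are bounded.

By (21) and (24), for $t<\tau$ the conditional mean increment of $\langle\mathcal Y_t,\Psi_t\rangle$ is
$$\delta_t^\top H\Psi_tc_t-\delta_t^\top H\Psi_tc_t+\frac{c_t^\top f^\top H\Psi_tc_t+\beta_t\nu[c_t]}{1-l_t}.$$
The algorithm's choice $\delta_t$ cancels. By the martingale property, the terms containing $f$ have total expectation $\mathbb E_{\mathbb Q}\operatorname{tr}(f^\top H\Psi_T\mathsf C_\tau)$. This tends to zero by (22), because $\mathbb E_{\mathbb Q}[\Psi_T\mid\mathcal H_s]=0$ and $\mathbb Q(\tau<T)\to0$. Since $\int_{s_0}^1e^{1-1/u}u^{-2}du=\alpha$, we get
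$$\mathbb E_{\mathbb Q}\langle\mathcal Y,\Psi_T\rangle\to\alpha\int\nu\pi.\tag{25}$$

Likewise, the conditional mean increment of $\|\Psi_t\|^2$ is
$$\operatorname{tr}\big(\Psi_t^\top H\Psi_t(\mathsf C_{t+1}-\mathsf C_t)\big)+\beta_t^2\nu[c_t]/(1-l_t).$$
In its expected sums we may replace $\mathsf C$ by the main term of (22) at a cost $O(T^{-1/8})$. To see this, sum by parts. The error in (22) is predictable, and the conditional mean increment of $\Psi_t^\top H\Psi_t$ is $O((1+|\Psi_t|^2)|c_t|^2)$. Gronwall's inequality then gives
$$\limsup\mathbb E_{\mathbb Q}\|\Psi_T\|^2\le\int_{s_0}^1e^{1/u-1}e^{2-2/u}\frac{du}{u^2}\int\nu\pi=\alpha\int\nu\pi.\tag{26}$$

**Passage to the limit.** Let $\mathcal G''=\mathcal G'\cap\{|\Psi_T|\le T^{0.01}\}$. Its complement has probability $O(h^2)$ and contributes $o(1)$ to (25), by Hölder's inequality. On $\mathcal G''$, the expectations of $\langle\mathcal Y,\Psi_T\rangle$ and $|\Psi_T|^4$ under $\mathbb P$ and $\mathbb Q$ differ by $o(1)$. In particular $\langle\mathcal Y,\Psi_T\rangle1_{\mathcal G''}$ is uniformly integrable under $\mathbb P$.

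Pass to a joint limit in law $(\Theta,Y,\mathcal Y,\Psi,\zeta,\chi)$, which is the same under both measures. It has three properties:

1. $\mathbb E\|\Psi\|^2\le\mathbb E\langle\mathcal Y,\Psi\rangle=\alpha\int\nu\pi$, by (25) and (26).
2. $\mathbb E[\Psi\mid\Theta,\zeta]=0$, because $(\Theta,\zeta)$ is approximated by the $\mathcal H_s$-measurable pair $(\Theta',hZ_s)$.
3. Given $(\Theta,\mathcal Y,\zeta)$, the matrix $\chi$ has the law of $\chi_0$. This holds because, under $\mathbb Q$ and given $\mathcal H_T$, the rows of $X$ are independent $\mathcal N(0,S)$.

Properties 1 and 2 and Cauchy–Schwarz give $\mathbb E\|\mathcal Y-\mathbb E[\mathcal Y\mid\Theta,\zeta]\|^2\ge\alpha\int\nu\pi$. By (23) and property 3, the conditional variance of $Y$ exceeds that of $\mathcal Y$ by $\mathbb E\|\mathsf F(\chi_0)\|^2$. Let $s_0\to0$. ∎

### A.3 Proof of Lemma 4

Insert (16) and (18) into (17), and take the terms in turn.

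By Lemma 2(a), (20) and (12), the variables $h^2\rho$, $h^{-2}|D|^2$, $h^2|x_T|^2$ and $h^2|\Upsilon|$ are uniformly integrable on $\mathcal G$. So the remainder in (16) contributes $o(1)$. Since $D/h=-\zeta^\top\Xi+o_p(1)$,
$$\sqrt T\,\mathbb E[\Phi_2(D);\mathcal G]\to\int\mathbb E\Phi_2(\zeta_0^\top\Xi)\,\pi .$$

In $h^2\Upsilon$, the martingale terms have mean zero given $\Theta$ and are bounded in $L^2$. Their contribution on $\mathcal G$ is therefore $o(1)$. The boundary terms vanish by Lemma 3, and $h^2B\Lambda B^\top\to BVB^\top$.

The divergence terms converge by bounded convergence. Finally,
$$\mathbb E[\bar{\mathcal A}\cdot\nabla^2\log\pi;\mathcal G]\to\int\mathcal A\cdot\nabla^2\pi-\mathcal I(\pi)=\int\pi\operatorname{div}^2\mathcal A-\mathcal I(\pi).$$
These limits add up to $\int q_0\pi-\mathcal I(\pi)$ by (8). ∎

## B Proofs from Section 3

### B.1 Proof of Lemma 5

**The modification.** Let $\Theta^\circ$ be the center of the ball. Choose a neighborhood $\mathcal K$ of $K(\Theta^\circ)$ such that all closed loops with gains in $\mathcal K$ and systems near $\Theta^\circ$ are uniform contractions in one norm. Drop step 5 and make these changes.

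- Replace each Gram inverse $G^{-1}$ or $S^{-1}$ by the adjugate times $g(\det)$. Here $g$ is smooth with bounded derivatives and $g(x)=1/x$ for $x\ge1$.
- Replace $K,V,b,f$ by compactly supported smooth functions that are unchanged near $\Theta^\circ$. Do the same, near $V(\Theta^\circ)$, for the square root applied to $T^{1/10}V_1$ and $T^{3/20}V_2$.
- Pass each $K_k$, $k\ge1$, through a smooth map into $\mathcal K$ that has bounded derivatives and is the identity near $K(\Theta^\circ)$.
- In the same way, map the terminal $(\bar K,\bar S)$ into a small neighborhood of $(K,\Sigma)(\Theta^\circ)$ before forming $D,Z,Y$ and (5).

Shrink the ball so that the true values lie in the interiors of the unchanged regions.

Let $\xi_t=(\varepsilon_t^\top,\eta_t^\top)^\top$. Each epoch maps the current state, data sums and $\Theta$ to the next state and sums. Along trajectories, the first three derivatives of this map are at most $(T+\max_t|\xi_t|)^C$. There are $O(\log T)$ epochs. So every statistic we use, with its first three derivatives, has $L^p$ norm at most
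$$\exp(C_p\log^2T).\tag{27}$$
This holds for the supremum over the ball, so pathwise derivatives commute with expectations.

**The good event.** Let $|F|_*=\sum_{|\mathbf i|\le3}|\partial^{\mathbf i}F|/\mathbf i!$, evaluated at the given $\Theta$. This norm is submultiplicative. By the chain rule, the usual Lipschitz and Taylor bounds for a smooth map hold in it, up to factors polynomial in the norms of the arguments.

Let $k^*$ be the first epoch with $|K_k|_*+|V_k^{1/2}|_*>C_0$, for a large constant $C_0$. Each derivative of $x_t$ obeys the stable closed-loop recursion, driven by lower derivatives. So before epoch $k^*$,
$$|x_t|_*\lesssim1+\sum_{r<t}e^{-c(t-r)}|\xi_r|.\tag{28}$$
Put $\omega_k=1$ for $k\le2$ and $\omega_k=1+|m-k|$ otherwise. Let $\Gamma\ge1$ be the least number such that, for all $k<k^*$,
$$n_k^{-1/2}\Big|\sum_{\text{epoch }k}\xi_tx_t^\top\Big|_*+n_k^{-1/2}\Big|\sum_{\text{epoch }k}(\xi_t\xi_t^\top-I)\Big|+|x_{t_k}|_*\le\Gamma\omega_k .$$
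The event $\{k<k^*\}$ is determined before epoch $k$. Real martingale differences satisfy $\|\sum d_t\|_{L^p}^2\le(p-1)\sum\|d_t\|_{L^p}^2$ for $p\ge2$ (Rio, 2009). With (28) and $\sum\omega_k^{-2}\lesssim1$, this gives $\|\Gamma\|_{L^p}\le Cp^{3/2}$. Hence $\mathbb P(\Gamma>x)\le Ce^{-cx^{2/3}}$, with constants independent of $\gamma$.

Let $\mathcal E=\{\Gamma\le\log^4T\}$. Write $F=\mathcal O_*(r)$ if $|F|_*\le r\exp(C\Gamma^{1/5})$ on $\mathcal E$. The exponential factor has bounded moments of all orders and is $T^{o(1)}$ on $\mathcal E$. By (27), $\mathcal E^c$ is negligible, so $\mathcal O_*(r)$ implies $\mathcal O(r)$ for polynomial rates $r$.

We now work on $\mathcal E$ by induction over epochs. Each step shows that the next gain is $K+\mathcal O_*(T^{-c})$ and that the normalized probing covariance, when there is one, is $V+\mathcal O_*(T^{-c})$. Consequently $k^*$ is never reached, and neither the truncations nor step 5 are activated. By (13) and (28),
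$$S_k\succeq t_kI/2,\qquad |S_k|_*\lesssim t_k,\qquad |S_k^{-1}|_*\lesssim1/t_k,\qquad |M_k|_*\lesssim\Gamma\omega_k\sqrt{t_k}.$$
The constants are independent of $\gamma$ for $k\le m$.

**Probing epochs.** The Gram matrix of $(x_t,\eta_t)$ in epoch 0 is $\succeq t_0I/4$. So $G_0\succeq ct_0I$ and $\hat\Theta_0-\Theta=\mathcal O_*(T^{-1/5})$. Epoch 0 contributes $\mathcal O_*(T^{2/5})$ to $\sum\Delta_tx_t^\top$ and $\sum\Delta_t\Delta_t^\top$, and $\mathcal O_*(T^{1/5})$ to $\sum\varepsilon_t\Delta_t^\top$.

In epochs $k=1,2$ we have $\Delta_t=(K_k-K)x_t+V_k^{1/2}\eta_t$. Suppose that $K_k-K=\mathcal O_*(T^{-1/5})$ and $V_k^{1/2}=\mathcal O_*(v)$ with $v\le T^{-1/20}$. Then the epoch's contributions to the same three sums are
$$\mathcal O_*(T^{2/5}),\qquad n_kV_k+\mathcal O_*(T^{1/5}),\qquad \mathcal O_*(T^{0.1}+T^{0.3}v).$$
Hence $D_k=\mathcal O_*(T^{-1/5})$. So $\Lambda_k$ differs from the second sum by $D_kS_kD_k^\top=\mathcal O_*(T^{1/5})$, and $Z_k$ differs from the third by $X_kD_k^\top=\mathcal O_*(T^{0.1})$.

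For $k=1$ this gives $\Lambda_1=(\sqrt T-T^{9/20})V+\mathcal O_*(T^{2/5})$ and $Z_1=\mathcal O_*(1/h)$. By (2),
$$\hat\Theta_1-\Theta=h^2Z_1V^{-1}N+\mathcal O_*(T^{-0.3}).$$
Therefore $n_2V_2=T^{9/20}V+\mathcal O_*(T^{2/5})$, and the estimates apply to $k=2$ with $v=T^{-3/40}$. At $k=2$ they give
$$\Lambda_k=\sqrt TV(\hat\Theta_1)+\mathcal O_*(T^{0.23}),\qquad Z_k=Z_1+\mathcal O_*(T^{0.23}),\qquad D_k=\mathcal O_*(T^{-0.19}).\tag{29}$$
Whenever (29) holds, (2) gives $\hat\Theta_k=\hat\Theta_1+\mathcal O_*(T^{-0.27})$. This implies the claimed bounds on $\hat\Theta_k$, $Z_k$ and $\Lambda_k$.

**Doubling epochs.** For $k\ge3$ let $v_k=K_k-\bar K_{k-1}$ and $\mu_k=\sqrt{t_k}\,|v_k|_*$. Write $\dot S_k=S_k-S_{k-1}$ and $\dot X_k=X_k-X_{k-1}$. The definitions give
$$\begin{gathered}\bar K_k-\bar K_{k-1}=v_k\dot S_kS_k^{-1},\qquad \Lambda_k-\Lambda_{k-1}=v_k(\dot S_k-\dot S_kS_k^{-1}\dot S_k)v_k^\top,\\ Z_k-Z_{k-1}=(\dot X_k-X_kS_k^{-1}\dot S_k)v_k^\top .\end{gathered}\tag{30}$$
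Up to constants, the norms of these increments are at most $\mu_k/\sqrt{t_k}$, $\mu_k^2$ and $\Gamma\omega_k\mu_k$. So (29) persists as long as all $\mu_j\le T^{0.11}$. In that case (2) gives
$$|\hat\Theta_k-\hat\Theta_{k-1}|_*\lesssim\Gamma\omega_k\big(h^2\mu_k+t_k^{-1/2}\big)+|Z_{k-1}|_*\big(h^4\mu_k^2+h^2\mu_kt_k^{-1/2}\big).\tag{31}$$

Put $r_k=(K(\hat\Theta_k)-\bar K_k)S_k$, so that $r_2=\mathcal O_*(T^{2/5})$. For $3\le k\le m$,
$$v_k=r_{k-1}S_{k-1}^{-1},\qquad r_k=r_{k-1}+\big(K(\hat\Theta_k)-K(\hat\Theta_{k-1})\big)S_k .$$
Thus $\mu_k\lesssim|r_{k-1}|_*/\sqrt{t_k}$, and (31) yields
$$|r_k|_*\le\big(1+C\Gamma\omega_k\sqrt{t_k/T}+T^{-0.1}\big)|r_{k-1}|_*+C\Gamma\omega_k\sqrt{t_k}.$$
We have $t_k/T\lesssim2^{k-m}$ and $\log(1+x)\le5x^{1/5}$. So the product of all the bracketed factors is at most $\exp(C\Gamma^{1/5})$, and
$$r_k=\mathcal O_*\big(T^{2/5}+\omega_k\sqrt{t_k}\big).$$
For $k<m$ this gives $\mu_{k+1}\le T^{0.1+o(1)}$, which closes the induction. For $k=m$ it gives $y_m=-\sqrt T\,r_mS_m^{-1}=\mathcal O_*(\gamma^{-1/2})$.

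**Steering epochs.** There are $J$ of these. If $y_{k-1}=\mathcal O_*(1)$, then step 4 gives $\mu_k=\mathcal O_*(1)$. So (29) persists, and (30) and (31) give $y_k=\mathcal O_*(1)$. Hence $D_k=\mathcal O_*(h)$, and (3) gives the bounds on $\Upsilon_k$ and $\bar S_k$.

Finally, (2) gives $\hat\Theta-\Theta=h^2ZV^{-1}N+\mathcal O_*(h^2)$. By (4), $\sqrt TD=-Z^\top\Xi+\mathcal O_*(1)$. Therefore $Y=\mathcal O_*(1)$.

**Comparison with Algorithm 1.** The two algorithms agree on $\mathcal E$. Before step 5 is triggered, states and gains are at most $T$, and afterwards the loop is stable. So under either algorithm every moment of $\rho$ is polynomial in $T$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $o(1)$ to each regret. ∎

### B.2 Proof of Lemma 6

Under the modification, $|M|+|G|\le C_T(1+\sum|\xi_t|^2)$. This dominates the nearby likelihood ratios and justifies differentiating the likelihood under the integral. For a smooth function $F(\Theta,\bar K,\bar S)$ we get
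$$\mathbb E_\Theta[F\,M\cdot E]=d(\mathbb E_\Theta F)[E]-\mathbb E_\Theta\bar dF[E].\tag{32}$$
By Lemma 5, the expectation of any such function is bounded in $C^3$. So (32) bounds $\mathbb E_\Theta[Z^\top\bar\Xi]$ in $C^2$. Since $\sqrt TD=Y-Z^\top\bar\Xi$, the function $\sqrt T\,\mathbb E_\Theta D$ is also bounded in $C^2$.

Lemma 1 with $\pi\equiv1$ holds on $\mathcal E$. Take expectations and apply the product rule to obtain
$$\begin{aligned}\mathcal R_T={}&\mathbb E_\Theta\|Y\|^2_{\bar S}+2\sqrt T\big(\mathbb E_\Theta\Phi-\operatorname{div}\mathbb E_\Theta\mathcal W\big)\\&-\operatorname{div}^2\mathbb E_\Theta\bar{\mathcal A}+2\operatorname{div}\mathbb E_\Theta\overline{\operatorname{div}}\,\bar{\mathcal A}-\mathbb E_\Theta\overline{\operatorname{div}}{}^2\bar{\mathcal A}+o(1).\end{aligned}$$
The first term and the three terms containing $\bar{\mathcal A}$ are bounded in $C^1$. By (3), Lemma 5 and Taylor's theorem,
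$$\Phi=d\sqrt\kappa+\langle\ell,D\rangle+\mathcal O(h^2),\qquad \mathcal W=\Xi\Sigma D^\top HN+\mathcal O(h^2).$$
So the second term is $2d\sqrt{\kappa T}$ plus a function bounded in $C^1$. ∎

### B.3 Proof of Lemma 7

For $k\ge m$ put $e_k=y_k-b+(T/t_k-1)f$, so that $e_{m+J}=e$. For $k>m$ put
$$W_k=\sqrt T\big(X_k/t_k-X_{k-1}/t_{k-1}\big).$$
In the next displays, random $o(1)$ terms tend to zero in every $L^p$, by Lemma 5.

Step 4 says that $v_k=(\sqrt T/t_{k-1})a_k$ with $a_k=f-e_{k-1}+o(1)$. Since $T/t_{k-1}-T/t_k\to\gamma$, equations (30) and (2) give
$$\sqrt T(\bar K_k-\bar K_{k-1})=\gamma a_k+o(1),$$
$$\sqrt T(\hat\Theta_k-\hat\Theta_{k-1})=W_ka_k^\top V^{-1}N+[W_k\Sigma^{-1},0]+o(1).$$
By (4), $y_k-y_{k-1}=\gamma a_k+a_kW_k^\top\Xi-\mathsf F(W_k)+o(1)$. Equivalently,
$$e_k=(1-\gamma)e_{k-1}-e_{k-1}W_k^\top\Xi-\mathsf F^\perp(W_k)+o(1).\tag{33}$$

Average over a prior on the ball, and write $W_k=\sqrt T\dot X_k/t_k-\gamma h^2X_{k-1}+o(1)$. Put $\theta_k=\lim_Tt_{k-1}/t_k$.

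- Given $\Theta$ and the past, the first term is centered. Its rows are uncorrelated, with limiting covariance $\gamma\theta_k\Sigma$.
- Given the data at time $t_{k-1}$, the second term is asymptotically a centered Gaussian by (11). Its rows are independent, with covariance $\gamma(1-\theta_k)\Sigma$.

So, given those data, $W_k$ has in the limit the first two moments of $\sqrt\gamma\,\chi_0$. Both $\Theta$ and $e_{k-1}$ are functions of those data up to $o(1)$. By (24) and (33), the following relations hold after integration against any prior:
$$\mathbb E_\Theta e_k=(1-\gamma)\mathbb E_\Theta e_{k-1}+o(1),\qquad \mathbb E_\Theta\|e_k\|^2=(1-\gamma+\gamma^2)\mathbb E_\Theta\|e_{k-1}\|^2+\gamma\nu+o(1).$$
All these functions are bounded in $C^3$, so by Arzelà–Ascoli the relations hold locally in $C^1$.

Initially $e_m=\mathcal O(1/\gamma)$, with constants independent of $\gamma$. After $J=\gamma^{-2}$ steps the initial terms have been multiplied by at most $e^{-1/(2\gamma)}$. The fixed point of the second recursion is $\nu/(1-\gamma)=\nu+O(\gamma)$. This proves the lemma. ∎

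### B.4 Proof of Lemma 8

We have $\mathcal A=\sum_{ij}\mathsf X_{ij}\otimes\mathsf X_{ij}$ for the vector fields $\mathsf X_{ij}=\Xi\Sigma^{1/2}e_ie_j^\top H^{1/2}N$. On $\mathcal D'$ the matrix $L$ is invertible, so these fields span $\{FN\}$. By (4), the map $\Theta\mapsto P$ is a submersion into the symmetric matrices. Its fibers have tangent spaces
$$\{FN+[W\Xi,0]:\ F\in\mathbb R^{n\times d},\ W^\top=-W\}.$$
For constant $F_1,F_2$, equation (4) shows that the Lie bracket of $F_1N$ and $F_2N$ is
$$\big[(F_2VF_1^\top-F_1VF_2^\top)\Xi,\ 0\big].$$
So the fields $\mathsf X_{ij}$ and their brackets span the tangent space of each fiber. Hörmander's (1967) theorem says that, under this condition, any operator $\sum\mathsf X_{ij}^2$ plus smooth real terms of lower order is hypoelliptic. It applies to $\mathcal L$ on each fiber.

Fix a fiber $\mathcal M=\{P=P_0\}\cap\mathcal D'$, with its coarea measure. The restriction of $\mathcal L$ is symmetric for this measure. Extend any $g\in C_c^\infty(\mathcal M)$ and multiply it by a narrowing bump function of $P$. Functions of $P$ commute with $\mathcal L$, so in the limit
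$$\int_{\mathcal M}g\mathcal Lg\le\lambda(\mathcal D')\int_{\mathcal M}g^2 .$$
Thus the form $\mathfrak a(g)=\int_{\mathcal M}g(\lambda'-\mathcal L)g$ is coercive.

Take $0\le g_0\in C_c^\infty(\mathcal M)$ equal to one on $\mathcal M\cap\overline{\mathcal D}$. Minimize $\mathfrak a(g)-2\int g_0g$ over the completion of $C_c^\infty(\mathcal M)$. The unique minimizer is nonnegative, because $|g|$ does at least as well as $g$. It solves $(\lambda'-\mathcal L)g=g_0$, so it is smooth. It is positive on $\mathcal M\cap\overline{\mathcal D}$, since at a zero we would have $\mathcal Lg\ge0$, contradicting $g_0=1$.

Extend $g$ smoothly off the fiber. The strict inequalities $g>0$ and $\mathcal Lg<\lambda'g$ persist on the part of $\overline{\mathcal D}$ where $P$ is near $P_0$. Glue finitely many such functions with a partition of unity in $P$, which again commutes with $\mathcal L$. Finally, extend the result from a neighborhood of $\overline{\mathcal D}$ to a smooth positive function on $\mathcal S$. ∎

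## C Removing the terminal cost

Suppose there is no terminal cost, and regret is measured against the optimal finite-horizon controller that knows $\Theta$. Theorems 1 and 2 then hold with the same constants, after a change to the last few inputs of Algorithm 1.

Let $K^{(j)}$ and $H^{(j)}$ be the Riccati gain and weight with $j$ steps remaining. The regret is now
$$\sum_{t<T}\mathbb E_\Theta\,(u_t-K^{(T-t)}x_t)^\top H^{(T-t)}(u_t-K^{(T-t)}x_t).$$
For a stabilizable system with $Q,R\succ0$, these iterates converge to $K$ and $H$ geometrically and locally uniformly. Put $T'=T-\lceil\log^2T\rceil$. By (12), the first $T'$ summands differ from $\mathcal R_{T'}$ by at most $T^{-2}(T+\mathcal R_{T'})$ for large $T$. The other summands are nonnegative, and $\sqrt T-\sqrt{T'}\to0$. This gives the lower bounds.

For the upper bounds, run Algorithm 1 with horizon $T'$, and then play $K^{(T-t)}(\hat\Theta_{T'})x_t$, still subject to step 5. Products of consecutive matrices $A+BK^{(j)}$ decay geometrically. Differentiating the Riccati recursion therefore shows that the $K^{(j)}$ are locally Lipschitz, uniformly in $j$.

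On $\mathcal E$, the last $\lceil\log^2T\rceil$ gains thus have errors $O(T^{-1/5})$, and the states have polylogarithmic second moments. These steps cost $o(1)$. The event $\mathcal E^c$ contributes $o(1)$ as in Appendix B.1. ∎
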